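# Tight Memory Bounds for Locally Private Heavy Hitter Detection with Fresh Random Hashing over Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Local hashing is a standard way to collect items from a large domain under local differential privacy (LDP). Each user hashes her item with her own hash function and reports a noisy hash value. Li et al. observed that such reports defeat their space-saving data structure. We ask whether any small-memory server can use them, even when it can consult all the hash functions for free.

For fully random hashing over a large domain, the answer is no. Let $d$ be the domain size and $\epsilon\le1$ the privacy budget, and let the stream length and the hash range be at most $d^{1/200}$. A one-pass server then needs $\Omega(\log d/(\alpha\epsilon)^2)$ bits to detect an item of frequency $\alpha$, and storing raw reports attains this bound. The bound holds for i.i.d. data, with adaptively chosen randomizers and a published hot list. For every pairwise independent hash family we prove a weaker tradeoff, and we show that Hadamard hashing attains its stream length up to a constant in the exponent. The proof also determines, up to a constant factor, the memory needed to decode a random code of length at most $d^{1/200}$ with $d$ codewords in one pass.

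## 1 Introduction

A server that tracks frequent items in a stream of user data has two constraints. It cannot afford a counter for every item, and its users will not reveal their items in the clear. Counter-based summaries address the first constraint. Local hashing [2, 3] and Hadamard encoding [4, 5] address the second, with an error per item that does not grow with the domain.

Li et al. [1] tried to combine the two and met an obstacle. A hashed report is consistent with a large fraction of the domain, so inserting its preimages into a small table drowns the true hot items. They therefore designed other randomizers, which depend on a hot list published by the server. Their argument concerns one way of decoding reports. It leaves open whether a better server could extract heavy hitters from hashed reports in small space.

Lower bounds for learning noisy parities [8, 9, 10] give a negative answer when the server must pay to remember each user's hash function. But hash functions need not be secret. They can be public randomness, in which case a report is a single bit [3]. This setting raises two challenges.

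*Challenge (1): The Server Knows the Future.* The method of Raz [7] and its successors relies on the next hash function being independent of the server's state. A server that knows all the hash functions can plan around them. This is a real gain: Theorem 3 shows that, for Hadamard hashing, the exponential sample bound of [9, 10] becomes false.

*Challenge (2): There Are Too Many Servers.* A union bound over all servers works when their memory is a small multiple of $\log d$. We need to handle memory larger by a factor of $1/(\alpha\epsilon)^2$. Such a server has far more states than the hash functions have random bits.

**Contribution.** We approximate each state probability by a function from a small family, and then check the approximation one step at a time. Write $\theta=\alpha\sinh(\epsilon/2)$, which is $\Theta(\alpha\epsilon)$ for $\epsilon\le 1$, and assume $\theta\le1$.

- With fresh, fully random hash functions, and with stream length and hash range at most $d^{1/200}$, a one-pass server needs more than $\log d/(34\theta^2)$ bits (Theorem 2). For $\epsilon\le1$, storing $O(\log d/\theta^2)$ one-bit reports suffices (Proposition 1).
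- With any fresh pairwise independent hashing of constant range, memory $\theta^{-2+\gamma}$ forces stream length $2^{\Omega(\sqrt{\gamma\log d\,\log(1/\theta)})}$, for small $\theta\ge1/d$ (Corollary 1). For $\epsilon\le1$, Hadamard hashing finds an isolated heavy hitter with $O(\log d)$ bits and $2^{O(\sqrt{\log d\,\log(1/\theta)})}$ reports (Theorem 3).
- Decoding a known random code with $d$ codewords and length at most $d^{1/200}$, in one pass over a binary symmetric channel of bias $\theta$, takes $\Omega(\log d/\theta^2)$ bits (Corollary 2).

## 2 Preliminaries

### 2.1 Problem Statement

Users $t=1,\dots,T$ hold independent items $w_t\in[d]$ drawn from a population $p$. Let $U$ be the uniform population, and let
$$p_x=(1-\alpha)U+\alpha\delta_x .$$
Our lower bounds concern a uniformly random $x$. The server must either name $x$ or tell $p_x$ from $U$. Logarithms are base 2, and implicit constants are absolute unless stated otherwise.

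### 2.2 Privacy Definitions

**Definition 1.** A randomizer $R$ with a finite output set is *$\epsilon$-LDP* if $R(z\mid c)\le e^\epsilon R(z\mid c')$ for all inputs $c,c'$ and outputs $z$.

Throughout, $\theta=\alpha\sinh(\epsilon/2)\in(0,1]$. Equivalently, $\theta^2=\alpha^2/V$, where $V=4e^\epsilon/(e^\epsilon-1)^2$ is the per-user variance of Optimal Local Hashing (OLH) [2].

### 2.3 LDP Mechanisms

User $t$ has a public hash function $H_t:[d]\to[g]$, with $g\ge2$. The functions are *fresh*, meaning independent of each other, of $x$ and of the items. We consider three kinds.

- *Fully random:* all values $H_t(w)$ are independent and uniform.
- *Pairwise independent:* the values at any two distinct items are independent and uniform.
- *Hadamard:* the domain is $\mathbb F_2^n$ and $H_t(w)=(-1)^{\langle a_t,w\rangle+b_t}$, with $a_t,b_t$ uniform. This family is pairwise independent.

For $g=2$ we write hash values as $\pm1$. Binary randomized response reports a sign with mean $\beta H_t(w_t)$, where $\beta=\tanh(\epsilon/2)$.

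### 2.4 Space-Saving Servers

**Definition 2.** In an *$s$-bit hashed protocol*, the server has at most $2^s$ states at each time and starts in a fixed state. When user $t$ arrives and the state is $v$:

1. The server publishes a hot list $L_t(v)\subseteq[d]$ of size at most $\sqrt d$, and an $\epsilon$-LDP randomizer $R_{t,v}$ on $[g]$.
2. If $w_t\notin L_t(v)$, the user sends $z\sim R_{t,v}(\cdot\mid H_t(w_t))$. Otherwise she sends an arbitrary randomized function of $(t,v,w_t)$.
3. The server moves to a state determined by $(t,v,z)$.

From its last state $v$ the server outputs a bit and a list $L_{T+1}(v)$ of size at most $\sqrt d$. All these rules may depend arbitrarily on $H_1,\dots,H_T$ and on independent public coins.

The *success* of the protocol is the larger of two quantities:

- the probability under $p_x$ that $x$ ever appears in a list;
- the absolute difference between the probabilities of output 1 under $p_x$ and under $U$.

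Probabilities are over $x$, the hash functions, the coins and the stream. The model includes OLH followed by any data structure. It also includes the budget-division schemes of [1] with OLH as the mechanism for cold items.

## 3 A Framework for Memory Lower Bounds

### 3.1 Overview

The framework has three components: a reduction to a noisy automaton, a local test of approximations to that automaton, and a moment bound.

**Reduction.** Call $y^x=(H_1(x),\dots,H_T(x))$ the *codeword* of $x$. Until $x$ is listed, it affects the server only through its codeword.

**Definition 3.** A *$(\theta,s)$-reader* has at most $2^s$ states at each time and a fixed initial state. On input $y\in[g]^T$ it moves from $v$ to $v'$ at time $t$ with probability $K_t(v'\mid v,y_t)$. For uniform $c\in[g]$, put $\bar K_t(v'\mid v)=\mathbb E_cK_t(v'\mid v,c)$. We require
$$\operatorname{Var}_c K_t(v'\mid v,c)\le\theta^2\,\bar K_t(v'\mid v)^2. \tag{1}$$

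Let $P_t(v\mid y)$ be the probability of state $v$ at time $t$. Its mean $\bar P_t(v)=\mathbb E_yP_t(v\mid y)$ is the law of the chain with kernels $\bar K_t$. The symbol $\mathbb E_y$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to uniform $y$. The symbol $\mathbb E_x$ denotes the average over $x\in[d]$.

Given lists as above and any real functions $Q_t(v\mid y)$, define
$$\operatorname{score}(Q)=\sum_{t=0}^T\sum_v\mathbb E_x\Big[|Q_t(v\mid y^x)|\,\mathbf 1\{x\in L_{t+1}(v)\}\Big]+\sum_v\Big|\mathbb E_xQ_T(v\mid y^x)-\bar P_T(v)\Big|.$$

**Lemma 1.** *Take an $s$-bit hashed protocol with fresh pairwise independent hashing. Each value of the hash functions and coins determines a $(\theta,s)$-reader, and the success of the protocol is at most*
$$\mathbb E\min\{1,\operatorname{score}(P)\}+4T\sqrt{g/d}.$$

The proof is a coupling and is deferred to Appendix A.1. The reader depends on the codewords, so we must bound the scores of all readers at once.

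**Local test.** A *surrogate* is a family $Q$ with $Q_0=P_0$. Its residuals are
$$r_t(v'\mid y)=Q_t(v'\mid y)-\sum_vQ_{t-1}(v\mid y)K_t(v'\mid v,y_t).$$
Put $\operatorname{res}(Q)=\sum_{t=1}^T\sum_{v}\mathbb E_x|r_t(v\mid y^x)|$.

**Lemma 2.** $\operatorname{score}(P)\le\operatorname{score}(Q)+(T+2)\operatorname{res}(Q)$.

*Proof.* As row vectors, $Q_t-P_t=r_t+(Q_{t-1}-P_{t-1})K_t(y_t)$. A stochastic matrix does not increase the $\ell_1$ norm. Hence $\sum_v\mathbb E_x|Q_t-P_t|\le\operatorname{res}(Q)$ for every $t$. Apply this to each of the $T+2$ sums over $v$ in the score. ∎

**Moment bound.** For a function $F$ on $[g]^T\cong\mathbb Z_g^T$, let $F^{=k}$ be its projection onto the characters that depend on exactly $k$ coordinates.

**Lemma 3.** *Let $F(y)$ be the probability that a $(\theta,s)$-reader, started in state $w$ at time $i$, is in state $v$ at time $j\ge i$. If $1\le\lambda\le1/\theta$ and $q=1+\lambda^2\theta^2$, then*
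$$\sum_k\lambda^{2k}\|F^{=k}\|_2^2\le(\mathbb E_yF)^{2/q}.$$

This is a hypercontractive inequality that allows the channel to depend on the state. Appendix A.2 proves it. Concavity gives $\sum_v\bar P_t(v)^{1/q}\le2^{s(q-1)}$, and therefore
$$\sum_v\|P_t(v\mid\cdot)\|_2\le2^{\theta^2s},\qquad \sum_v\|P_t(v\mid\cdot)^{=k}\|_2\le\lambda^{-k}2^{\lambda^2\theta^2s}. \tag{2}$$

### 3.2 A Baseline Bound: Low-Degree Surrogates

The first surrogate truncates the Fourier expansion, following Forbes and Kelley [12].

**Theorem 1.** *Suppose the hashing is fresh and pairwise independent. Let $T,k\ge2$ be integers with $(Tg)^k\le d^{1/4}$ and $2\theta T^{3/k}\le1$. Every hashed protocol with*
$$s\le\frac{k}{4\theta^2\,T^{6/k}}$$
*has success $O(1/T+d^{-1/16})$.*

*Proof.* There are at most $(Tg)^k\le d^{1/4}$ characters of degree at most $k$. Let $\Gamma$ be their Gram matrix under $\mathbb E_x$. Its diagonal entries equal 1. The codewords are uniform and pairwise independent, so every other entry has second moment $1/d$. Thus $\mathbb E\|\Gamma-I\|_F^2\le d^{-1/2}$.

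Except with probability $d^{-1/4}$, we therefore have $\|\Gamma-I\|\le d^{-1/8}$. In that case every real $h$ of degree at most $k$ satisfies
$$\mathbb E_xh(y^x)^2\le2\|h\|_2^2,\qquad|\mathbb E_xh(y^x)-\mathbb E_yh|\le d^{-1/8}\|h\|_2. \tag{3}$$

Let $Q_t$ be the part of $P_t$ of degree at most $k$. Since $P_{t-1}$ does not depend on $y_t$,
$$r_t=-P_{t-1}^{=k}\,\big(K_t(y_t)-\bar K_t\big).$$
Each row of $K_t-\bar K_t$ has $\ell_1$ norm at most 2. Take $\lambda=2T^{3/k}$, so that $\lambda^2\theta^2s\le k$. By (2) and (3),
$$\operatorname{res}(Q)\le T\cdot2\sqrt2\cdot\lambda^{-k}2^k=2\sqrt2\,T^{-2}.$$

The hypotheses give $T\le d^{1/8}$ and $2^{\theta^2s}\le2^{k/4}\le d^{1/32}$. A list has density at most $d^{-1/2}$. Cauchy–Schwarz, (2) and (3) now give
$$\operatorname{score}(Q)\le\big(\sqrt2\,(T+1)d^{-1/4}+d^{-1/8}\big)d^{1/32}=O(d^{-1/16}).$$
Lemmas 1 and 2 finish the proof. ∎

**Corollary 1.** *Let $0<\gamma\le1$, $\theta\ge1/d$ and $\theta^\gamma\le1/4$. Put*
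$$T_*=\big\lfloor2^{\sqrt{\gamma\log d\,\log(1/\theta)}/16}\big\rfloor .$$
*With fresh pairwise independent hashing and $T,g\le T_*$, every hashed protocol with $s\le\theta^{-2+\gamma}$ has success $o(1)$ as $d\to\infty$.*

*Proof.* Pad the stream with ignored users so that $T=T_*$, which tends to infinity. Let $k=\lfloor\log d/(8\log T)\rfloor$. Since $\log T\le(\log d)/16$, we have $k\ge2$ and $k\ge\log d/(16\log T)$. Hence $T^{6/k}\le\theta^{-\gamma/2}$. It follows that $2\theta T^{3/k}\le2\theta^{3/4}\le1$, and that the memory allowed by Theorem 1 is at least $\theta^{-2+\gamma/2}/2\ge\theta^{-2+\gamma}$. ∎

**Problems with the Baseline.** Theorem 1 deteriorates as the stream grows. Section 5.2 shows that this is unavoidable for Hadamard hashing. A bound for long streams must therefore use more than pairwise independence.

## 4 Advanced Surrogate Design

We now assume fully random hashing, so the codewords are $d$ independent uniform samples. We replace low degree by low rank at every point in time. Low-rank functions form a family small enough for these samples to test all its members at once.

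### 4.1 Low-Rank Surrogates

For $0<\eta\le1$ set
$$A=2^{2\theta^2s}\eta^{-1/2},\qquad \Lambda=A^2/\eta,\qquad D=\lceil T^2A^2/\eta^2\rceil.$$

**Lemma 4.** *There is a family $\mathcal F$ of functions $[g]^T\to[0,\Lambda]$, which contains the constants $0$ and $1$ and depends only on $g,T,\theta,s,\eta$, with*
$$|\mathcal F|\le2+T(3TA/\eta)^{TgD^2}.$$
*For every $(\theta,s)$-reader and every $t$, there are $\phi_{t,v}\in\mathcal F$ such that*
$$\sum_v\big\|P_t(v\mid\cdot)-\bar P_t(v)\,\phi_{t,v}\big\|_1\le4\eta. \tag{4}$$

Memory enters the size of $\mathcal F$ only through $\theta^2s$. This resolves Challenge (2).

*Proof.* At time 0 take $\phi=1$. For $t\ge1$, take $\phi_{t,v}=0$ whenever $\bar P_t(v)<\eta2^{-s}$. These states contribute at most $\eta$ to (4). Fix any other state $v$ and put $u=P_t(v\mid\cdot)/\bar P_t(v)$. It suffices to approximate $u$ within $3\eta$ in $L^1$.

*Step 1: the nuclear norm is small at every cut.* Let $\kappa=\theta^2/(1+\theta^2)\le\min\{\theta^2,1/2\}$. Lemma 3 with $\lambda=1$ gives $\|F\|_2\le(\mathbb E F)^{1-\kappa}$ for every transition probability $F$. In particular, $\|u\|_2\le\bar P_t(v)^{-\kappa}\le A$.

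For $1\le j<t$, regard $u$ as a matrix in $L^2([g]^j)\otimes L^2([g]^{t-j})$. Splitting on the state at time $j$ gives
$$P_t(v\mid y)=\sum_wP_j(w\mid y_1,\dots,y_j)\,F_w(y_{j+1},\dots,y_t),$$
where $F_w$ is the probability of moving from $w$ to $v$. Put $m_w=\bar P_j(w)\,\mathbb EF_w$, so that $\sum_wm_w=\bar P_t(v)$. Each summand has rank one and nuclear norm at most $m_w^{1-\kappa}$. By concavity, the nuclear norm of $u$ is at most
$$\frac{\sum_wm_w^{1-\kappa}}{\bar P_t(v)}\le\Big(\frac{2^s}{\bar P_t(v)}\Big)^{\kappa}\le\Big(\frac{2^{2s}}\eta\Big)^\kappa\le A.$$

*Step 2: truncate all cuts together.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values at cut $j$. Let $\Pi_j$ act on the first $j$ variables by projecting onto the top $D$ left singular vectors. Then
$$\|u-\Pi_ju\|_2^2=\sum_{i>D}\sigma_i^2\le\sigma_{D+1}A\le A^2/D.$$
Set $\tilde u=\Pi_1\Pi_2\cdots\Pi_{t-1}u$. We have $\|\tilde u\|_2\le A$, and telescoping gives $\|u-\tilde u\|_2\le TA/\sqrt D\le\eta$.

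Just after $\Pi_j$ is applied, the rank at cut $j$ is at most $D$. The remaining projections $\Pi_{j-1},\dots,\Pi_1$ act only on the left side of that cut, so they cannot raise this rank. Thus $\tilde u$ has rank at most $D$ at every cut.

*Step 3: write $\tilde u$ as a matrix product.* For $C:[g]\to\mathbb R^{D\times D}$ define the norm $\|C\|^2=\max_{|\xi|=1}\mathbb E_c|C(c)\xi|^2$. By independence of the coordinates,
$$\big\|[C_1(y_1)\cdots C_t(y_t)]_{11}\big\|_2\le\prod_j\|C_j\|. \tag{5}$$

Let $E_j$ be the span of the functions of $y_1,\dots,y_j$ obtained by fixing the later variables of $\tilde u$, and let $E_0$ be the constants. Then $\dim E_j\le D$. Fixing $y_j$ in a member of $E_j$ gives a member of $E_{j-1}$.

List an orthonormal basis of $E_j$ in a row vector $e_j$, padded with zeros to length $D$. We can write $e_j=e_{j-1}C_j(y_j)$, where the rows of $C_j$ at padded positions are zero. Then
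$$\mathbb E_c|C_j(c)\xi|^2=\|e_j\xi\|_2^2\le|\xi|^2 .$$
The space $E_t$ is spanned by $\tilde u$. After rescaling the last factor,
$$\tilde u(y)=A\,[C_1(y_1)\cdots C_t(y_t)]_{11},\qquad\|C_j\|\le1. \tag{6}$$

*Step 4: discretize and clip.* The unit ball of $\|\cdot\|$ lies in a space of dimension $gD^2$. It therefore contains an $\eta/(TA)$-net of size at most $(3TA/\eta)^{gD^2}$. Let $\mathcal F$ consist of $0$, $1$, and all functions of the form (6) with $t\le T$ and factors from the net, clipped to $[0,\Lambda]$.

By (5), moving the factors of $\tilde u$ to the net one at a time changes it by at most $\eta$ in $L^2$ in total. Clipping is 1-Lipschitz, and it changes $u$ by at most $\|u\|_2^2/\Lambda\le\eta$ in $L^1$. So some member of $\mathcal F$ is within $3\eta$ of $u$ in $L^1$. ∎

### 4.2 Testing the Surrogates on Codewords

Inequality (4) concerns uniform inputs. By itself it says nothing about the codewords, which may be a negligible part of $[g]^T$ and which the reader knows. The residuals, however, are built entirely from members of $\mathcal F$, so we can control them on the codewords. This resolves Challenge (1).

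Let $\mathcal G$ consist of $\mathcal F$ and all functions $g\,\mathbf 1\{y_t=c\}\,\phi(y)$ with $t\le T$, $c\in[g]$ and $\phi\in\mathcal F$. Define
$$\mathcal D=\{\phi-\psi:\phi\in\mathcal F,\ \psi\in\operatorname{conv}\mathcal G\},\qquad\Delta=\sup_{h\in\mathcal D}\Big|\mathbb E_x|h(y^x)|-\|h\|_1\Big|.$$

**Lemma 5.** *For independent uniform codewords, $\mathbb E\Delta\le8g\Lambda\sqrt{2\ln(2|\mathcal G|)/d}$.*

*Proof.* For a class $\mathcal C$, let $\mathcal R(\mathcal C)=\mathbb E\sup_{h\in\mathcal C}|d^{-1}\sum_x\varsigma_xh(y^x)|$, where the $\varsigma_x$ are independent uniform signs. We use three standard facts [17].

1. The expected uniform deviation of empirical means over $\mathcal C$ is at most $2\mathcal R(\mathcal C)$.
2. Replacing every $h$ by $|h|$ at most doubles $\mathcal R$.
3. A finite class bounded by $B$ has $\mathcal R(\mathcal C)\le B\sqrt{2\ln(2|\mathcal C|)/d}$.

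Taking a convex hull does not change $\mathcal R$, so $\mathcal R(\mathcal D)\le2\mathcal R(\mathcal G)$. Members of $\mathcal G$ are bounded by $g\Lambda$, and the lemma follows. ∎

### 4.3 The Tight Bound

**Theorem 2.** *With fresh, fully random hashing and $\theta\le1$, every $s$-bit hashed protocol has success*
$$O\!\left(g^2\,T^5\Big(\frac{2^{17\theta^2s}}{d}\Big)^{1/13}\right).$$
*In particular, if $T,g\le d^{1/200}$ and $s\le\log d/(34\theta^2)$, the success is $O(d^{-1/300})$.*

*Proof.* Let $\eta=(2^{17\theta^2s}/d)^{1/13}$. We may assume $\eta\le1$. Fix the codewords and take any reader and lists. Use the surrogate $Q_t(v\mid y)=\bar P_t(v)\phi_{t,v}(y)$ from Lemma 4.

*Residuals on uniform inputs.* We have $r_t=(Q_t-P_t)-(Q_{t-1}-P_{t-1})K_t(y_t)$. By (4),
$$\sum_{v'}\|r_t(v'\mid\cdot)\|_1\le8\eta.$$

*Residuals on codewords.* If $\bar P_t(v')=0$, then $r_t(v'\mid\cdot)=0$. Otherwise
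$$\frac{r_t(v'\mid y)}{\bar P_t(v')}=\phi_{t,v'}(y)-\sum_{v,c}\frac{\bar P_{t-1}(v)K_t(v'\mid v,c)}{g\,\bar P_t(v')}\cdot g\,\mathbf 1\{y_t=c\}\,\phi_{t-1,v}(y).$$
The coefficients are nonnegative and sum to one, so this function lies in $\mathcal D$. Averaging over $v'$ with weights $\bar P_t(v')$ and summing over $t$ gives
$$\operatorname{res}(Q)\le T(8\eta+\Delta).$$

*Score of the surrogate.* Since $\phi_{t,v}\le\Lambda$, the list terms total at most $(T+1)\Lambda/\sqrt d$. Each $\phi_{T,v}$ is nonnegative and lies in $\mathcal D$. So the last term of the score is at most $\Delta+4\eta$, by (4). Lemma 2 now shows, for all readers and lists simultaneously, that
$$\operatorname{score}(P)=O\big(T^2(\eta+\Delta)+T\Lambda/\sqrt d\big). \tag{7}$$

*Parameters.* Write $B=2^{\theta^2s}$. Then
$$\Lambda=B^4\eta^{-2},\qquad D\le2T^2B^4\eta^{-3},\qquad \ln(3TA/\eta)=O(TB/\eta).$$
Hence $\ln(2|\mathcal G|)=O(TgD^2\cdot TB/\eta)=O(gT^6B^9\eta^{-7})$. Since $B^{17/2}/\sqrt d=\eta^{13/2}$, Lemma 5 gives
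$$\mathbb E\Delta=O\big(g^{3/2}T^3B^{17/2}\eta^{-11/2}d^{-1/2}\big)=O(g^{3/2}T^3\eta).$$
Also $\Lambda/\sqrt d\le\eta$ and $d^{-1/2}\le\eta$. Combining these bounds with (7) and Lemma 1 proves the first claim. The second follows from $7/200-1/26<-1/300$. ∎

**Corollary 2.** *Draw $d$ independent uniform binary codewords of length $T\le d^{1/200}$. Send a uniformly chosen one through the binary symmetric channel with flip probability $(1-\theta)/2$. A one-pass decoder with free access to the code and at most $\log d/(34\theta^2)$ bits of memory, whose answer is a function of its last state, is correct with probability $O(d^{-1/300})$.*

*Proof.* Given the code and its coins, the decoder is a $(\theta,s)$-reader. Use its answer as the last list and apply (7). ∎

## 5 Matching Schemes

In this section $\epsilon\le1$, $g=2$, and users apply binary randomized response. No feedback is needed. Note that $\alpha\beta\ge\theta/2$.

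### 5.1 Storing the Reports

The following estimator is standard [3].

**Proposition 1.** *With fresh pairwise independent hashing and $d\ge4/\alpha$, a server that stores $T_0=O(\log d/\theta^2)$ one-bit reports finds $x$ under $p_x$, and recognizes $U$, with probability $0.99$.*

*Proof.* For each item $w$, the signs $z_tH_t(w)$ are independent with mean $\beta p(w)$. By Hoeffding's inequality and a union bound, $O(\log d/(\alpha\beta)^2)$ of them estimate every $p(w)$ with error less than $\alpha/4$. Output the item with the largest estimate if that estimate exceeds $\alpha/2$. ∎

Thus, under fully random hashing, the optimal memory is $\Theta(\log d/(\alpha\epsilon)^2)$ for every stream length from $T_0$ to $d^{1/200}$. The same argument matches Corollary 2 once the code has length $T_0$.

### 5.2 Parity Checks for Hadamard Hashing

The next scheme multiplies reports whose public vectors have a prescribed sum. This idea comes from correlation attacks [18] and noisy parity learning [19].

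**Theorem 3.** *Let $d=2^n$, $\epsilon\le1$ and $\theta\ge1/d$. With Hadamard hashing, there is a server with $O(\log d)$ bits that reads*
$$T=2^{O(\sqrt{\log d\,\log(1/\theta)})}$$
*reports and, with probability $0.99$, does the following.*

- *If $p(x)\ge\alpha$ and every other item has frequency at most $\alpha^2/4$, it outputs $x$.*
- *If every item has frequency at most $\alpha^2/4$, it outputs "none".*

**Algorithm.** Let $m=1+\lceil\sqrt{n/\log(1/\theta)}\,\rceil$ and $\tau=\lceil(2d)^{1/m}\rceil$. Multiply each report by the public sign $(-1)^{b_t}$. A *window* consists of $m$ consecutive groups of $\tau$ users. Let the target $a$ run through $0$ and the $n$ unit vectors, and for each target do the following on new windows.

1. Find the lexicographically first index tuple $(t_1,\dots,t_m)$, with one user from each group, such that $a_{t_1}+\dots+a_{t_m}=a$. This uses only public information.
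2. Compute the product $X$ of these users' reports as they arrive. Set $X=0$ if there is no such tuple.
3. Average $X$ over $O((\alpha\beta)^{-2m}\log(2n))$ windows.

If the average for $a=0$ is below $\frac38(\alpha\beta)^m$, output "none". Otherwise read the bits of $x$ from the signs of the other averages.

*Proof of Theorem 3.* The $\tau^m$ sums in a window are uniform and pairwise independent. By Chebyshev's inequality, a suitable tuple exists with probability $\pi_a\ge1-d/\tau^m\ge1/2$.

Take any $c_1,\dots,c_m$ with sum zero, and add $c_i$ to every vector in group $i$. This preserves both the joint law of the vectors and the set of suitable index tuples. Hence the selected vectors are uniform subject to having sum $a$. Orthogonality of characters gives
$$\mathbb EX=\pi_a\,\beta^m\sum_wp(w)^m(-1)^{\langle a,w\rangle}.$$

Items of frequency at most $\alpha^2/4$ contribute at most $(\alpha^2/4)^{m-1}\le\alpha^m/4$ to the sum in absolute value. For $a=0$, the mean is therefore at least $\frac12(\alpha\beta)^m$ in the first case and at most $\frac14(\alpha\beta)^m$ in the second. In the first case, the mean for the $i$th unit vector has sign $(-1)^{x_i}$ and magnitude at least $\frac38(\alpha\beta)^m$. By Hoeffding's inequality, all $n+1$ averages have error below $\frac18(\alpha\beta)^m$ with probability $0.99$.

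Finally,
$$\log T=O\big(\log n+n/m+m\log(1/\theta)\big)=O\big(\sqrt{n\log(1/\theta)}\big).$$
The server keeps one running product, one counter and the recovered bits, for $O(n)$ bits in total. ∎

## 6 Discussion

### 6.1 Choice of Hash Family

The table compares the two extreme families on the problem of Section 2.1. It assumes $g=2$, $\epsilon\le1$, a fixed $\gamma\in(0,1]$, a large $d\ge4/\theta^2$, and memory between a sufficiently large multiple of $\log d$ and $\theta^{-2+\gamma}$.

| Fresh public hashing | Stream length needed |
|---|---|
| Hadamard | $2^{\Theta_\gamma(\sqrt{\log d\,\log(1/\theta)})}$ |
| Fully random | more than $d^{1/200}$ |

Both families give the estimator of Proposition 1 the same variance. Yet when $\log(1/\theta)=o(\log d)$, their costs under a memory limit differ superpolynomially.

### 6.2 Scope

Freshness is essential. At the best achievable accuracy, $\alpha=\Theta(\sqrt{\log d/T}/\epsilon)$ with $\epsilon\le1$, Theorem 2 requires $\Omega(T)$ bits when $T,g\le d^{1/200}$. The protocols of Bassily et al. [6] reach this accuracy with $\tilde O(\sqrt T)$ memory, and they share hash functions among many users. Our bounds therefore concern hashed protocols, not all LDP protocols.

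The lower bounds also require a domain much larger than the stream, so they make no claim about the datasets used in [1]. We have not optimized the constants 34 and 200.

## 7 Related Work

**Memory and Privacy.** Li et al. [1] identified the difficulty studied here. Dinur et al. [20] and Epasto, Lyu and Manurangsi [21] prove space lower bounds for central differential privacy.

**Learning with Bounded Memory.** Raz [7] proved the first exponential sample bound for memory-bounded parity learning. Garg et al. [8] conjectured that $n$-bit parity with bias $\theta$ needs $\Omega(n^2/\theta^2)$ memory or $2^{\Omega(n)}$ samples, and this was recently proved [9, 10]. In these works each example vector arrives in the stream and must be stored. Here all of them are free. To our knowledge, Theorem 2 is the first tight bound for weak noisy observations in this setting.

**Decoding and Pseudorandomness.** Haramaty, Lee and Viola [11] derive space lower bounds for decoding from bounded independence plus noise. Theorem 1 combines the decomposition of Forbes and Kelley [12] with hypercontractivity. Gupta, Guruswami and Singhal [22] study codes designed for streaming decoders under adversarial errors.

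**Tools.** Checking state probabilities by local consistency appears in derandomization [13]. The truncation in Lemma 4 is the standard approximation by matrix product states or tensor trains [14, 15], and covering such tensors factor by factor is also standard. The new step is to bound the nuclear norm at every cut in terms of $\theta^2s$, and then to apply uniform convergence to the residuals.

## 8 Conclusion

For fresh, fully random local hashing over a large domain and $\epsilon\le1$, no one-pass data structure improves on storing the raw reports by more than a constant factor. Public hash functions, adaptive randomizers and hot lists do not change this. Hadamard hashing does admit a small-memory server for an isolated heavy hitter, and we determined the required stream length up to a constant in the exponent. The exact constant in the memory threshold remains open.

## A Appendices

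### A.1 Proof of Lemma 1

Fix the hash functions and coins. For a time $t$ and a state $v$, write $R=R_{t,v}$ and $\bar R(z)=\mathbb E_cR(z\mid c)$. Define
$$K_t(v'\mid v,c)=\sum_z\big[(1-\alpha)\bar R(z)+\alpha R(z\mid c)\big],$$
where the sum is over the reports $z$ that move the server from $v$ to $v'$.

For fixed $z$, privacy places all values $R(z\mid c)$ in an interval $[a,e^\epsilon a]$. Hence
$$\operatorname{Var}_cR(z\mid c)\le\big(e^\epsilon a-\bar R(z)\big)\big(\bar R(z)-a\big)\le\bar R(z)^2\sinh^2(\epsilon/2),$$
where the last step maximizes over $a$. The triangle inequality for standard deviations gives (1).

Let $\xi_t$ be the total variation distance between the uniform law on $[g]$ and the law of $H_t(w)$ for uniform $w$. Each bucket's share of the domain has variance at most $1/(gd)$ by pairwise independence. So $\mathbb E\xi_t\le\frac12\sqrt{g/d}$.

A uniform item is listed with probability at most $d^{-1/2}$. Its report is therefore within $\xi_t+d^{-1/2}$ of $\bar R$ in total variation. Put $\omega=\sum_t(\xi_t+d^{-1/2})$, so that $\mathbb E\omega\le2T\sqrt{g/d}$.

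Under $U$, the protocol can be coupled with the chain $\bar K$ so that they disagree with probability at most $\omega$. Under $p_x$, it can be coupled with the reader on $y^x$ until $x$ is first listed, again with failure probability at most $\omega$.

Averaged over $x$, the probability that the reader ever lists $x$ is at most the first term of $\operatorname{score}(P)$. The distance between its averaged final law and $\bar P_T$ is at most the second term. So, given the hash functions and coins, both quantities that define success are at most $\min\{1,\operatorname{score}(P)\}+2\omega$. Taking expectations proves the lemma. ∎

### A.2 Proof of Lemma 3

We use the commutative case of the Ricard–Xu inequality [16]. For a real random variable $h$ and $1<q\le2$,
$$(\mathbb Eh)^2+(q-1)\|h-\mathbb Eh\|_q^2\le\|h\|_q^2. \tag{8}$$

Put $K_t^\lambda=\bar K_t+\lambda(K_t-\bar K_t)$, which may have negative entries. Fix a state $w$, let $\pi=\bar K_t(\cdot\mid w)$, and let $h$ be a real function of the next state. The rows of $K_t-\bar K_t$ sum to zero, and its entries have mean zero over $c$. Therefore
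$$\begin{aligned}\mathbb E_c\big[(K_t^\lambda(c)h)(w)^2\big]&=(\mathbb E_\pi h)^2+\lambda^2\,\mathbb E_c\Big(\sum_{v'}(K_t-\bar K_t)(v'\mid w,c)\,\big(h(v')-\mathbb E_\pi h\big)\Big)^2\\&\le(\mathbb E_\pi h)^2+\lambda^2\theta^2\|h-\mathbb E_\pi h\|_{L^1(\pi)}^2\\&\le\|h\|_{L^q(\pi)}^2.\end{aligned} \tag{9}$$
The first inequality uses (1) and the triangle inequality in $L^2$. The second uses (8).

Let $f$ be the indicator of the target state $v$ at time $j$. For $t\le j$ define
$$G_t=K_{t+1}^\lambda(y_{t+1})\cdots K_j^\lambda(y_j)f,\qquad\bar G_t=\bar K_{t+1}\cdots\bar K_jf.$$
We claim that $\|G_t(w)\|_2^q\le\bar G_t(w)$ for every state $w$ at time $t$. This is clear for $t=j$.

Suppose it holds at time $t$. Apply (9) to $h=G_t$ with $y_{t+1},\dots,y_j$ fixed. Then use the triangle inequality in $L^{2/q}$, which is valid because $q\le2$. This gives
$$\|G_{t-1}(w)\|_2^q\le\Big\|\sum_{v'}\pi(v')|G_t(v')|^q\Big\|_{2/q}\le\sum_{v'}\pi(v')\|G_t(v')\|_2^q\le\bar G_{t-1}(w),$$
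which proves the claim by downward induction.

Finally, expand the product that defines $G_i$. A term with $k$ factors $K_t-\bar K_t$ depends on $k$ coordinates and has mean zero in each. So $G_i(w)=\sum_k\lambda^kF^{=k}$ and $\bar G_i(w)=\mathbb E_yF$. The functions $F^{=k}$ are orthogonal, and the lemma follows. ∎
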